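# Spontaneous symmetry breaking and first-order transition in the SYK model with complex couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the SYK model with isotropic complex Gaussian couplings and even $q\ge4$, together with its complex conjugate replica. The off-diagonal 2-point function vanishes at finite $N$. We prove that, for a typical realization of the couplings, its Bogoliubov quasi-average is zero above a critical temperature and non-zero below it, and that the transition is of first order. The source is the bilinear coupling of the replicas together with its powers up to the $q$-th, whose coefficients are positive, at most the bilinear one, and otherwise arbitrary. The large $N$ limit is taken along subsequences. The critical temperature might depend on the subsequence, but it lies in an explicit interval. With the source on, the pure phases of the averaged model solve the saddle point equations. Without any source there is also a first-order transition, at which Fisher zeros accumulate on a circle.

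## 1 Introduction

A symmetry of a large system is broken spontaneously if a perturbation violating it leaves a trace after being switched off. Bogoliubov's quasi-averages [1] make this precise: the thermodynamic limit is taken first, and the perturbation is removed afterwards.

Aref'eva and Volovich [2] applied the method to two replicas of a 0-dimensional version of the SYK model [3, 4]. They found a non-zero correlation between the replicas and asked whether this happens in other models. The coupling constant of their model can be scaled away, so the model has no transition in temperature. The larger question is whether a replica-nondiagonal solution can take over the thermodynamics of uncoupled quantum systems at a phase transition.

In this paper we prove that it does so in the SYK model with complex couplings whose real and imaginary parts have equal variance. As in [2], averaging over the couplings produces only an off-diagonal term in the action. Let $Q_N(\beta,A)$ be the equal-time off-diagonal 2-point function for fixed couplings and source $A$. Symmetry gives $Q_N(\beta,0)=0$. We show that if *first* $N\to\infty$ and *then* $A\to+0$, all limiting values $Q$ satisfy

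$$
Q=0\quad(\beta<\beta_c),\qquad Q\ge\tfrac14(8\beta J)^{-2/(q-2)}\quad(\beta>\beta_c).
$$

The energy jumps at $\beta_c$. For $q=4$ we obtain $\sqrt2\le\beta_cJ\le35$.

There are two restrictions. First, the source contains small positive multiples of the powers of the bilinear coupling, with coefficients at most the bilinear one. Second, $N$ runs through a subsequence along which the free energy converges. No subsequence is needed outside the explicit interval containing $\beta_c$.

The transition was predicted by García-García, Jia, Rosa and Verbaarschot [5, 6], see also [7]. Their evidence is exact diagonalization, numerical solution of the saddle point equations, and an argument that assumes random matrix universality. They proposed the order parameter used here, and they assumed the factorization of moments that we prove in Theorem 3. Other nondiagonal saddle points in SYK models are studied in [8–13].

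For real couplings, rigorous results include the equality of quenched and annealed free energies [14], a zero-free disk [15], and the free energy at high temperature [16] and at every temperature [17]. These proofs use a positive Gibbs state or a high-temperature expansion. Neither is available in the phase studied here. To our knowledge the transition has not been proved before.

The proof has three parts. A variant of the 0-dimensional model of [2], used as a trial function, forces a transition. A positivity between the two replicas replaces the Gibbs state and leads to the saddle point equations. Finally, holomorphy in the couplings carries the result from the average to a single realization.

Section 2 fixes conventions and treats a classical example. Section 3 describes the model and states the results. The proofs are in Section 4.

## 2 Setup

### 2.1 Quasi-averages and phase transitions

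Let $Z_N(\beta,A)$ be a partition function with a symmetry breaking source $A$. We call $N^{-1}\log Z_N$ the free energy, omitting the factor $-1/\beta$. Its derivatives in $A$ are averages of the source operators. Their limiting values as $N\to\infty$ and then $A\to+0$ are the quasi-averages. A transition is of first order if the $\beta$-derivative of the limiting free energy jumps.

If $Z$ is a power series with non-negative coefficients, then $\log Z$ is convex and non-decreasing in the logarithms of the variables. A locally bounded sequence of convex functions has a locally uniformly convergent subsequence. We use both facts repeatedly.

Throughout, $q\ge4$ is a fixed even integer and $N$ is even. Constants $C,c>0$ do not depend on $N$. We write $\log^+=\max(\log,0)$, and "with high probability" means with probability tending to 1.

### 2.2 Example

Let $x=N^{-1}\sum_jx_j$ be the mean of $N$ independent uniform signs. The $q$-spin Curie–Weiss model has partition function $\mathbb E_xe^{N\lambda x^q/q}$, and it will serve as a majorant. From $\mathbb E_xe^{tNx}\le e^{Nt^2/2}$, Gaussian integration over $t$ gives

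$$
\mathbb E_xe^{cNx^2}\le(1-2c)^{-1/2},\qquad 0\le c<\tfrac12. \tag{2.1}
$$

Hence the partition function is bounded for $\lambda<q/2$. For larger $\lambda$, the terms of small order in $\lambda$ remain harmless. This is the mechanism of a first-order transition.

**Lemma 1.** *For every $\lambda_*>0$ there is $\kappa>0$ such that, for $0\le\lambda\le\lambda_*$, $a\ge0$ and all $N$,*

$$
\mathbb E_x\sum_{k\le\kappa N}\frac{(N\lambda x^q/q)^k}{k!}\,e^{Na|x|}\le2e^{2Na^2}.
$$

*Proof.* Put $M=\max(2,8\lambda_*/q)$, $x_0=M^{-1/(q-2)}$, $\kappa=x_0^2/(8\log M)$ and $u=N\lambda x^q/q$. If $|x|\le x_0$, then $u\le Nx^2/8$. If $|x|>x_0$, then

$$
\sum_{k\le\kappa N}u^k/k!\le M^{\kappa N}e^{u/M}\le e^{Nx^2/4}.
$$

So the sum is at most $e^{Nx^2/4}$ in both cases. Now use $a|x|\le x^2/8+2a^2$ and (2.1) with $c=3/8$. ∎

## 3 SYK model with complex couplings

### 3.1 Model

Let $\psi_1,\dots,\psi_N$ be Hermitian matrices of size $2^{N/2}$ with $\{\psi_i,\psi_j\}=2\delta_{ij}$. For a set $S$ of sites, $\psi_S$ is the product in increasing order. The Hamiltonian is

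$$
H=H(g)=i^{q/2}\sigma\sum_{|I|=q}g_I\psi_I,\qquad\sigma^2=\frac{(q-1)!\,J^2}{N^{q-1}}.
$$

The $g_I$ are independent centered complex Gaussian variables with $\mathbb E|g_I|^2=1$ and $\mathbb Eg_I^2=0$. We put $\lambda=\beta^2J^2$ and write $\operatorname{tr}$ for the normalized trace.

The second replica has the entrywise conjugate Hamiltonian $\bar H$. The source is built from the commuting Hermitian matrices $B_j=\psi_j\otimes\bar\psi_j$. If $\Gamma$ is the fermion parity, then $\psi_j^1=i\Gamma\psi_j\otimes1$ and $\psi_j^2=\Gamma\otimes\bar\psi_j$ are $2N$ Majorana fermions, and $B_j=i\psi_j^1\psi_j^2$. This is the coupling of [8].

For $A=(A_1,\dots,A_q)$ with $A_p\ge0$, put $|A|=\sum_pA_p$ and $V(x)=\sum_pA_px^p$, and define

$$
B(A)=\sum_{p=1}^q\frac{A_p\,p!}{N^{p-1}}\sum_{|S|=p}\ \prod_{j\in S}B_j,\qquad
Z_N(\beta,A)=\operatorname{tr}e^{-\beta(H\otimes1+1\otimes\bar H)+B(A)}. \tag{3.1}
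$$

Thus $B(A)$ is $NV(N^{-1}\sum_jB_j)$ with repeated indices omitted, and $\|B(A)\|\le N|A|$. At $A=0$ we have $Z_N=|z_N(\beta)|^2$, where

$$
z_N(\beta)=\operatorname{tr}e^{-\beta H}=\sum_k(-\beta)^kT_k,\qquad T_k=\operatorname{tr}H^k/k!.
$$

### 3.2 Quasi-averages

The order parameter is the thermal average of $N^{-1}\sum_ji\psi_j^1\psi_j^2$ for fixed couplings:

$$
Q_N(\beta,A)=\frac1N\frac{\partial}{\partial A_1}\log Z_N(\beta,A). \tag{3.2}
$$

At $A=0$ the system is invariant under $\psi^1\to-\psi^1$, so $Q_N(\beta,0)=0$ almost surely. Define

$$
b_q=\sqrt2\,(2\pi^2e^2)^{q/4}\binom q{q/2}^{-1}.
$$

**Theorem 1.** *Every sequence of values of $N$ has a subsequence along which $N^{-1}\log\mathbb EZ_N(\beta,A)$ converges for all $\beta>0$ and $A\in(0,\infty)^q$. Fix any such subsequence, call the limit $f(\beta,A)$, and put $f(\beta)=\lim_{A\to+0}f(\beta,A)$. There is a $\beta_c$ with $\sqrt{q/2}\le\beta_cJ\le b_q$ such that the following hold, always with $A\in(0,\infty)^q$.*

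*(a) $N^{-1}\log Z_N(\beta,A)\to f(\beta,A)$ in probability.*

*(b) $f(\beta)=0$ for $\beta\le\beta_c$, and $f(\beta)\ge2\kappa\log(\beta/\beta_c)$ for $\beta\ge\beta_c$. Here $\kappa>0$ depends only on $q$.*

*(c) If $\beta<\beta_c$ and $|A|$ is small enough, then $0\le Q_N(\beta,A)\le15|A|^2/A_1$ with high probability.*

*(d) If $\beta>\beta_c$ and $|A|$ is small enough, then for every $\epsilon>0$, with high probability,*

$$
Q_N(\beta,A)\ge\tfrac14(8\beta J)^{-2/(q-2)}-\epsilon.
$$

*Part (c) for $\beta J<\sqrt{q/2}$ and part (d) for $\beta J>b_q$ hold along all even $N$.*

If $A\to+0$ with $A_p\le A_1$, the quasi-average is therefore zero for $\beta<\beta_c$ and positive for $\beta>\beta_c$. The coefficients $A_2,\dots,A_q$ may be sent to zero before $A_1$.

### 3.3 Saddle point equations

Introduce anticommuting symbols $\psi_j(t)$, $t\in[0,1]$, and the linear functional

$$
\ell\big(\psi_{j_1}(t_1)\cdots\psi_{j_r}(t_r)\big)=\operatorname{Pf}\big(\delta_{j_aj_b}\operatorname{sgn}(t_a-t_b)\big).
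$$

Here $\operatorname{sgn}0=0$, and Pfaffians of odd order vanish. By Wick's theorem $\ell$ is the trace of the time-ordered product, so it takes the values $0,\pm1$ on monomials. Exponentials under $\ell$ are expanded, and time integrals are taken outside. All the resulting series converge absolutely.

A *mark* is a pair $u=(S,t)$ with $1\le p=|S|\le q$. Put $O_u=(A_pp!N^{1-p})^{1/2}\psi_S(t)$, and let $\int du$ include the sum over $S$. The Dyson expansion of (3.1) in $B(A)$ gives

$$
Z_N(\beta,A)=\sum_n\frac1{n!}\int\Big|\ell\Big(O_{u_1}\cdots O_{u_n}e^{-\beta\int_0^1H(t)dt}\Big)\Big|^2du=\|\Psi_A(g)\|^2. \tag{3.3}
$$

Here $\Psi_A$ is an entire function of $g$ with values in a Hilbert space.

Averaging over $g$ adds labels $u=I$ with $|I|=q$, which we call *bonds*, with $O_I=\beta\sigma\int_0^1\psi_I(t)dt$. Let $\mathcal U$ be the set of marks and bonds. Then

$$
W(\lambda,A):=\mathbb EZ_N(\beta,A)=\sum_\nu\frac1{\nu!}\int_{\mathcal U^\nu}\ell(O_{u_1}\cdots O_{u_\nu})^2\,du. \tag{3.4}
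$$

The integrands are non-negative. After division by $W$ they define a probability $\mathsf P$, with expectation $\mathsf E$. We denote the number of bonds by $k$ and the number of marks by $n$. These are the degrees in $\lambda$ and in $A$.

Take a second copy $\tilde\psi_j(t)$ of the symbols, commuting with the first, and put $L=\ell\otimes\ell$. The variables $\gamma_j(s,t)=\psi_j(s)\tilde\psi_j(t)$ commute and have zero square. The functional $L$ factorizes over sites, and

$$
L\prod_{a=1}^r\gamma_j(s_a,t_a)=\varepsilon(\mathbf s)\varepsilon(\mathbf t),\qquad\varepsilon(\mathbf s)=\operatorname{Pf}\big(\operatorname{sgn}(s_a-s_b)\big).
$$

With $\hat G=N^{-1}\sum_j\gamma_j$, formula (3.4) becomes

$$
W=L\,e^{N\mathcal S(\hat G)},\qquad\mathcal S(G)=\frac\lambda q\iint G(s,t)^q\,ds\,dt+\int V(G(t,t))\,dt. \tag{3.5}
$$

We write $\langle X\rangle=L(Xe^{N\mathcal S(\hat G)})/W$.

Since $|L\prod_a\gamma_{j_a}|\le\mathbb E_x\prod_ax_{j_a}$, the series $W$ is majorized coefficientwise by $\mathbb E_xe^{N(\lambda x^q/q+V(x))}$. Let $W^{\le}$ and $W^{>}$ be the parts of $W$ with $k\le\kappa N$ and $k>\kappa N$. For $\lambda\le\lambda_*$ and $\kappa$ from Lemma 1, we obtain

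$$
(\cosh A_1)^N\le W\le e^{N(\lambda/q+|A|)},\qquad W^{\le}\le2e^{2N|A|^2}. \tag{3.6}
$$

The lower bound comes from keeping only the powers of $A_1$.

Call a finite complex measure $\Sigma$ on $[0,1]^2$ *admissible* if its total variation $|\Sigma|$ has non-atomic marginals and $\int v(s)\overline{v(t)}\,d\Sigma\ge0$ for all continuous $v$. Define

$$
\mathcal P(\Sigma)=\sum_r\frac1{r!}\int\varepsilon(\mathbf s)\varepsilon(\mathbf t)\,d\Sigma^{\otimes r},\qquad
G_\Sigma(s,t)=\frac1{\mathcal P(\Sigma)}\sum_r\frac1{r!}\int\varepsilon(s,\mathbf s)\varepsilon(t,\mathbf t)\,d\Sigma^{\otimes r}.
$$

The series $\mathcal P$ is the normalized Pfaffian of one fermion in two replicas with off-diagonal self-energy $\Sigma$. The saddle point equations of the action $\log\mathcal P(\Sigma)-\int G\,d\Sigma+\mathcal S(G)$ are

$$
G=G_\Sigma,\qquad d\Sigma=\big[\lambda G(s,t)^{q-1}+V'(G(t,t))\,\delta(s-t)\big]ds\,dt. \tag{3.7}
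$$

By *fields* we mean $\hat G(s,t)^pds\,dt$ and $\hat G(t,t)^p\delta(s-t)ds\,dt$ for $1\le p\le q$. A *smeared field* is the integral of a field against a continuous function $\varphi(s,t)$.

**Theorem 2.** *Fix $\beta>0$ and $A\in(0,\infty)^q$. Every sequence of values of $N$ has a subsequence along which*

$$
\langle X(\hat G)\rangle\to\mathbf E\,X(G)
$$

*for every polynomial $X$ in the smeared fields. Here $G$ is a random continuous positive definite kernel, bounded by a constant, that solves (3.7) almost surely.*

The realizations of $G$ are the pure phases.

### 3.4 The model without a source

**Theorem 3.** *(a) For all real $\beta>0$ and $m>0$,*

$$
\log\mathbb E|z_N(\beta)|^{2m}=m\log\mathbb E|z_N(\beta)|^2+o(N).
$$

*(b) Every sequence of values of $N$ has a subsequence along which $N^{-1}\log|z_N(\beta)|\to h(|\beta|)$ in probability for each $\beta\in\mathbb C$, with non-random $h$. There is a $\beta_0$ with $\sqrt{q/2}\le\beta_0J\le C_q$ such that*

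$$
h(r)=0\quad(r\le\beta_0),\qquad h(r)\ge\kappa_0\log(r/\beta_0)\quad(r\ge\beta_0).
$$

*The constants $C_q$ and $\kappa_0>0$ depend only on $q$.*

*(c) Along this subsequence, $N^{-1}$ times the counting measure of the zeros of $z_N$ converges vaguely in probability to a rotation invariant measure. The limit has no mass in $|\beta|<\beta_0$ and has mass at least $\kappa_0$ on the circle $|\beta|=\beta_0$.*

Part (a) says that further pairs of replicas gain no free energy by correlating with each other.

## 4 Large $N$ asymptotics and quasi-averaging

### 4.1 The 0-dimensional model as a trial function

The $T_k$ are orthogonal, so $\mathbb E|z_N(\beta)|^2=\sum_k\beta^{2k}\mathbb E|T_k|^2$. A transition requires that the fermionic signs do not cancel $T_k$ too strongly when $k$ is of order $N$.

**Lemma 2.** *For $N\ge q$ and $k=2\lfloor N/q\rfloor$, we have $\mathbb E|T_k|^2\ge c\,(J/b_q)^{2k}$.*

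*Proof.* Put $m=q/2$ and $d=mk$, so that $N-q<d\le N$. Take two replicas of Grassmann variables $\chi_j^1,\chi_j^2$, $j\le d$, with $\int d\chi\prod_j\chi_j^1\chi_j^2=1$. For a $q$-set $I\subset\{1,\dots,d\}$, let $U_I$ be the coefficient of $a^mb^m$ in the ordered product $\prod_{j\in I}(a\chi_j^1+b\chi_j^2)$. We compare

$$
P(g)=\operatorname{tr}\Big(\sum_Ig_I\psi_I\Big)^k\qquad\text{with}\qquad\Phi(g)=\int d\chi\,\Big(\sum_Ig_IU_I\Big)^k.
$$

Up to the factor $k!$, the function $\Phi$ is the partition function of a 0-dimensional model whose vertex contains both replicas.

The $U_I$ commute, so

$$
\mathbb EP\bar\Phi=k!\int d\chi\operatorname{tr}D^k,\qquad D=\sum_I\psi_I\otimes U_I,
$$

where the tensor product is ungraded. Put $X=\sum_j\psi_j\otimes\chi_j^1$ and $Y=\sum_j\psi_j\otimes\chi_j^2$. The elements $\psi_j\otimes(a\chi_j^1+b\chi_j^2)$ commute and have zero square. Hence

$$
e^{aX+bY}=\prod_j\big(1+\psi_j\otimes(a\chi_j^1+b\chi_j^2)\big).
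$$

Let $D_j/j!^2$ be the coefficient of $a^jb^j$ here. Then $D=D_m/m!^2$ and $\operatorname{tr}D_j=\delta_{j0}$.

The commutator $\hbar=[X,Y]=2\sum_j\chi_j^1\chi_j^2$ is central, so

$$
e^{a'X+b'Y}e^{aX+bY}=e^{\hbar(a'b-b'a)/2}e^{(a+a')X+(b+b')Y}.
$$

The coefficient of $a'b'a^jb^j$ gives $D_1D_j=D_{j+1}-\frac14j^2\hbar^2D_{j-1}$. Thus $D_j$ is the homogeneous polynomial $(i\hbar)^jp_j(D_1/i\hbar)$, where

$$
p_0=1,\qquad p_{j+1}(t)=tp_j(t)-\tfrac14j^2p_{j-1}(t).
$$

These are the Meixner–Pollaczek polynomials, orthogonal for the probability measure $dt/\cosh\pi t$ on $\mathbb R$. Their appearance in the Heisenberg algebra is known [18, 19]. Expanding $p_m^k$ in the $p_j$ gives

$$
\operatorname{tr}D_m^k=c_0(i\hbar)^d,\qquad c_0=\int\frac{p_m(t)^k\,dt}{\cosh\pi t}.
$$

The zeros of $p_m$ are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries below $m/2$. They therefore lie in $(-m,m)$. Since $k$ is even,

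$$
c_0\ge\int_m^\infty(t-m)^de^{-\pi t}dt=\frac{e^{-\pi m}d!}{\pi^{d+1}},\qquad|\mathbb EP\bar\Phi|=\frac{k!\,2^d\,d!\,c_0}{m!^{2k}}.
$$

Next, $\mathbb E|\Phi|^2=k!\sum(\int d\chi\,U_{I_1}\cdots U_{I_k})^2$, summed over ordered $k$-tuples. The integral vanishes unless each site lies in exactly two of the sets, and then its modulus is at most $2^d$. There are at most $(2d)!/(2^dq!^k)\le2^dd!^2/q!^k$ such tuples. Hence $\mathbb E|\Phi|^2\le k!\,8^dd!^2/q!^k$.

The Cauchy–Schwarz inequality now gives

$$
\mathbb E|T_k|^2\ge\frac{\sigma^{2k}}{k!^2}\,\frac{|\mathbb EP\bar\Phi|^2}{\mathbb E|\Phi|^2}\ge c\,\frac{d!^2}{k!\,(2\pi^2)^d}\Big(\frac{\sigma^2q!}{m!^4}\Big)^k.
$$

Using $d!\ge(d/e)^d$ and $k!\le(d/m)^k$, the right side is at least $c(J/b_q)^{2k}(d/N)^{(q-1)k}$. Finally, $(N/d)^k\le e^2$. ∎

### 4.2 Pure phases

We first treat a single site.

**Lemma 3.** *If $\Sigma$ is admissible, then $\mathcal P(\Sigma)\ge1$, and $G_\Sigma$ is continuous and positive definite. For $s\le t$, the function $y(t)=G_\Sigma(t,t)^{1/2}$ satisfies*

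$$
y(t)\le|\Sigma|([0,1]^2)^{1/2},\qquad|y(t)-y(s)|\le2\,|\Sigma|([s,t]^2)^{1/2}.
$$

*Proof.* The form $\int v(s)\overline{v'(t)}\,d\Sigma$ extends to bounded Borel functions and defines a Hilbert space. In the antisymmetric Fock space over it, let $\omega$ be the vector with $r$-particle component $\varepsilon(s_1,\dots,s_r)/\sqrt{r!}$. Then $\mathcal P(\Sigma)=\|\omega\|^2\ge1$.

Put $v_t=\operatorname{sgn}(t-\cdot)$. Expanding $\varepsilon(t,\mathbf s)$ along its first row gives

$$
G_\Sigma(s,t)=\big(a^*(v_s)\omega,\,a^*(v_t)\omega\big)/\|\omega\|^2,
$$

where $a^*$ is the fermionic creation operator. All the claims follow from $\|a^*(v)\|\le\|v\|$, $|v_t|\le1$ and $|v_t-v_s|\le2\cdot\mathbf 1_{[s,t]}$. ∎

The functional $\langle\cdot\rangle$ is not given by a Gibbs state. However, (3.4) is the squared norm of a vector, in the manner of a continuous matrix product state [20], and the fields act on that vector as one-body operators. Such operators commute at large $N$, as in the quantum de Finetti theorem [21]. A cavity argument [22] then closes the equations. For real couplings, auxiliary sources are also used to obtain factorization in [17].

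*Proof of Theorem 2.*

**Step 1: bounds.** By (3.6), $\mathsf Ee^n\le e^{CN}$. Hence $n\le CN$ except with exponentially small probability, and Jensen's inequality gives

$$
\mathsf Ee^{an/N}\le e^{Ca},\qquad0\le a\le N. \tag{4.1}
$$

Let $n_\Delta$ count the marks in an interval $\Delta$ of length $\delta<1$. Multiplying $A$ by $1/\delta$ on $\Delta$ in (3.5) gives $\mathsf E\delta^{-n_\Delta}\le e^{N(\lambda/q+2|A|)}$. Cover $[0,1]$ by finitely many such intervals. For fixed $\delta$, except with exponentially small probability,

$$
\max_{|\Delta|\le\delta}n_\Delta\le CN/\log(1/\delta). \tag{4.2}
$$

The average of a tensor product of $r$ fields is a real measure. Its density is $\langle\prod_i\hat G(s_i,t_i)^{p_i}\rangle$, with $s_i=t_i$ for the diagonal fields. Expand it as in (3.4) and apply the Cauchy–Schwarz inequality:

$$
\Big|\Big\langle\prod_i\hat G(s_i,t_i)^{p_i}\Big\rangle\Big|\le\sqrt{\rho(\mathbf s)\rho(\mathbf t)},\qquad\rho(\mathbf s)=\Big\langle\prod_i\hat G(s_i,s_i)^{p_i}\Big\rangle.
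$$

The function $\rho(\mathbf s)\prod_iNA_{p_i}$ is the expected density of ordered $r$-tuples of distinct marks with sizes $p_i$ and times $s_i$. A second Cauchy–Schwarz inequality, now in the times, together with (4.2), gives two properties.

1. The total variation of the measure is at most $C^r\mathsf E(1+n/N)^r$.
2. Consider the set where some $s_i$ is within $\delta$ of another $s_{i'}$ or of a prescribed point. Its total variation tends to zero as $N\to\infty$ and then $\delta\to0$. The same holds for the $t_i$.

Both properties persist if some factors have $p_i=0$.

**Step 2: the fields become random measures.** Let $\Omega\in\bigoplus_\nu L^2(\mathcal U^\nu)$ be the unit vector with components

$$
\Omega_\nu=(\nu!\,W)^{-1/2}\,\ell(O_{u_1}\cdots O_{u_\nu}).
$$

To a field of degree $p$ smeared with $\varphi$, associate an operator $K$ on $L^2(\mathcal U)$ as follows. It vanishes on all labels except marks of size $p$, and it preserves $S$. In the time variable it acts by

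$$
v\mapsto A_p^{-1}\int\varphi(s,\cdot)v(s)\,ds,
$$

or, for a diagonal field, by multiplication by $\varphi(t,t)/A_p$. Let $K^{(i)}$ act on the $i$-th argument, and put $\hat K=N^{-1}\sum_iK^{(i)}$. This operator preserves $n$, and its norm at fixed $n$ is at most $\|K\|n/N$.

For smeared fields $F_1,\dots,F_r$, expanding the exponential gives

$$
\langle F_1\cdots F_r\rangle=N^{-r}\sum_\nu\frac{\nu!}{(\nu-r)!}\big(K_1^{(1)}\cdots K_r^{(r)}\Omega_\nu,\Omega_\nu\big).
$$

A permutation of the arguments changes $\Omega_\nu$ by a sign that depends only on the sizes of the sets, and the $K_a$ preserve these sizes. So the factor $\nu!/(\nu-r)!$ can be replaced by a sum over distinct positions $i_1,\dots,i_r$. By (4.1), coinciding positions contribute $O(1/N)$. Therefore

$$
\langle F_1\cdots F_r\rangle=(\hat K_1\cdots\hat K_r\Omega,\Omega)+O(1/N). \tag{4.3}
$$

Choose a countable dense rational vector space of Hermitian functions, $\varphi(s,t)=\overline{\varphi(t,s)}$. Their operators $K$ are self-adjoint. Pass to a subsequence along which all the corresponding moments converge.

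The limit is a functional on a commutative algebra of real polynomials. By (4.3) it is non-negative on squares. It also satisfies $\langle X^2F^2\rangle\le C\|K\|^2\langle X^2\rangle$, and $\langle X^2F\rangle\ge0$ when $K\ge0$. By the GNS construction and the spectral theorem, it is the expectation for a family of random variables with $|F|\le C\|K\|$, and with $F\ge0$ when $K\ge0$.

By continuity in $\varphi$, each field thus becomes a random positive definite measure of bounded mass. A non-diagonal field has an $L^2$ density, because $\|K\|\le C\|\varphi\|_{L^2}$. A diagonal field is a positive measure on the diagonal, and (4.2) shows that it has no atoms. So all the limiting fields are admissible.

By property 1 and the Stone–Weierstrass theorem, the averages of tensor products of fields converge weakly. By property 2, they also converge against continuous functions multiplied by Pfaffians $\varepsilon$. Indeed, these Pfaffians are bounded and jump only where two of their arguments coincide.

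**Step 3: cavity.** Put $\hat G'=N^{-1}\sum_{j>q}\gamma_j$, and define $W'$ and $\langle\cdot\rangle'$ with $\mathcal S(\hat G')$ in place of $\mathcal S(\hat G)$. Steps 1 and 2 apply unchanged to the fields of $\hat G'$. Let $\mathbf E'$ be the limiting expectation. The binomial formula gives

$$
N\mathcal S(\hat G)=N\mathcal S(\hat G')+\sum_{j\le q}\int\gamma_j\,d\hat\Sigma+\frac RN.
$$

Here $\hat\Sigma$ is the second expression in (3.7) evaluated at $\hat G'$. The remainder $R$ has boundedly many terms with bounded coefficients. Each term is a product of variables $\gamma_j$, $j\le q$, integrated against a field of $\hat G'$ of degree between $0$ and $q-2$. By Step 2, the limit $\Sigma$ of $\hat\Sigma$ is admissible and has bounded mass.

We claim that, for every polynomial $X$ and $0\le p\le q$,

$$
\frac W{W'}\Big\langle X(\hat G)\prod_{j\le p}\gamma_j(s,t)\Big\rangle\longrightarrow\mathbf E'\big[X\,\mathcal P(\Sigma)^qG_\Sigma(s,t)^p\big], \tag{4.4}
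$$

pointwise and boundedly in $s,t$.

To see this, expand $\exp(\sum_j\int\gamma_jd\hat\Sigma+R/N)$ and evaluate $L$ on the first $q$ sites. This produces Pfaffians $\varepsilon$. By property 1, the term of order $r$ is at most

$$
\frac{C^{r+1}}{r!}\,\mathsf E'(1+n/N)^{r+\deg X}.
$$

By (4.1), these bounds are summable uniformly for large $N$. Terms containing $R$ or $X(\hat G)-X(\hat G')$ carry an extra factor $1/N$. The other terms converge by Step 2, and their limits sum to the right side of (4.4).

Take $X=1$ and $p=0$. Then $W/W'\to\mathbf E'\mathcal P(\Sigma)^q$, which is at least 1 by Lemma 3. Define

$$
\mathbf E[\,\cdot\,]=\frac{\mathbf E'[\,\cdot\,\mathcal P(\Sigma)^q]}{\mathbf E'\mathcal P(\Sigma)^q},\qquad G=G_\Sigma.
$$

Then (4.4) with $p=0$ gives $\langle X\rangle\to\mathbf EX$.

Symmetry between the sites and $\gamma_j(s,t)^2=0$ imply

$$
\langle X\hat G(s,t)^p\rangle=\frac{N!}{(N-p)!\,N^p}\Big\langle X\prod_{j\le p}\gamma_j(s,t)\Big\rangle.
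$$

Integrate against $\varphi$, over the square or over the diagonal, and use (4.4). For the corresponding smeared field $F$ we get $\mathbf E[XF]=\mathbf E[X\int\varphi G^p]$.

The smeared fields are bounded and $G$ is a function of them, so polynomials $X$ are dense in the relevant $L^2$ space. Hence $F=\int\varphi G^p$ almost surely. Inserting this into $\Sigma$ gives (3.7). ∎

### 4.3 A gap for the order parameter

**Lemma 4.** *Let $G$ be a continuous positive definite solution of (3.7). Put $\theta=(8\beta J)^{-1/(q-2)}$ and $\eta^2=\int V'(G(t,t))dt$. If $\eta<\theta/8$, then either $G(t,t)\ge\theta^2/4$ for all $t$, or $|G(s,t)|\le2\eta^2$ for all $s,t$.*

*Proof.* Since $|G(s,t)|\le y(s)y(t)$, every interval $\Delta$ satisfies

$$
|\Sigma|(\Delta^2)^{1/2}\le\beta J\int_\Delta y^{q-1}+\eta.
$$

Suppose that $y(s)<\theta/2$ for some $s$. If $y$ takes the value $\theta$, let $t$ be the nearest point to $s$ where it does. Lemma 3 then gives

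$$
\theta/2<2\beta J\theta^{q-1}+2\eta=\theta/4+2\eta,
$$

a contradiction. So $y<\theta$ everywhere. The first bound of Lemma 3 now gives $\max y\le\frac18\max y+\eta$, and hence $\max y^2\le2\eta^2$. ∎

### 4.4 Fixed couplings

We need two estimates. For all complex vectors $w$ and fixed $b>0$,

$$
\|H(w)\|\le\sqrt2J|w|,\qquad\mathbb Ee^{b\|H\|}\le e^{CN}. \tag{4.5}
$$

The first is an anticommutation bound of the kind used in [14, 17]. Group the sets $I$ by their first $q-1$ elements, and use $\|\sum_jc_j\psi_j\|\le\sqrt2|c|$, the Cauchy–Schwarz inequality and $\sigma^2\binom N{q-1}\le J^2$.

For the second, write $H=H_1+iH_2$ with independent Hermitian $H_1,H_2$. Wick's formula gives $\mathbb E\operatorname{tr}e^{\pm bH_i}\le e^{b^2J^2N/4q}$, and $e^{b\|H_i\|}\le2^{N/2}\operatorname{tr}(e^{bH_i}+e^{-bH_i})$.

Let $\Psi=\Psi_N$ be entire functions of $g$ with values in Hilbert spaces. Assume that $\|\Psi(g)\|\le e^{aN+b\|H(g)\|}$ for fixed $a,b\ge0$. Put

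$$
M_r(g)=\sup_{|w|\le r}\log^+\|\Psi(g+w)\|,\qquad\mu(r)=\mathbb EM_r,\qquad\|\Psi\|_p=(\mathbb E\|\Psi\|^p)^{1/p}.
$$

The function $M_r(g)$ is locally Lipschitz in $(g,r)$ and plurisubharmonic in $g$. By the three circles theorem it is convex and non-decreasing in $\log r$, see [23]. By (4.5), $\mu(N)\le(a+Cb)N$ and $\mathbb EM_N^2\le CN^2$. Convexity therefore gives

$$
\mu(r')-\mu(r)\le CN\,\frac{\log(r'/r)}{\log N},\qquad0<r\le r'\le N^{2/3}. \tag{4.6}
$$

**Lemma 5.** *Put $r_N=\sqrt N/\log N$.*

*(i) For fixed $p>0$, with high probability $M_{r_N}\ge\log\|\Psi\|_p-o(N)$.*

*(ii) $\mathbb E|M_0-\mu(1)|\le CN/\sqrt{\log N}$, where $C$ depends only on $a,b,q,J$.*

*Proof.* (i) We may assume $\|\Psi\|_p\ge1$. By the Paley–Zygmund inequality and (4.5), the set where $\|\Psi\|^p\ge\frac12\|\Psi\|_p^p$ has probability at least $e^{-CN}$. By Gaussian concentration [24], $g$ lies within distance $C\sqrt N$ of this set with high probability. Then $M_{C\sqrt N}\ge\log\|\Psi\|_p-C$. Finally, (4.6) gives $\mathbb E(M_{C\sqrt N}-M_{r_N})=o(N)$.

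(ii) We have $M_{r+\delta}(g)=\sup_{|w|\le\delta}M_r(g+w)$. So the right derivative of $M_r$ in $r$ equals $|\nabla M_r|$ wherever $M_r$ is differentiable in $g$. For $0<r\le1$, convexity bounds this derivative by $M_N/(r\log N)$. The Gaussian Poincaré inequality gives

$$
\mathbb E|M_r-\mu(r)|\le\frac{CN}{r\log N}. \tag{4.7}
$$

Next let $v\ge0$ be locally Lipschitz, plurisubharmonic and of at most linear growth. We claim that

$$
\mathbb E|\nabla v(g)|^2\le2\,\mathbb Ev(\sqrt e\,g)^2.
$$

By mollification we may take $v$ smooth. Since $v^2$ is plurisubharmonic, $\xi(t)=\mathbb Ev(\sqrt t\,g)^2$ is convex in $\log t$, so $\xi'(1)\le\xi(e)$. On the other hand, $\xi'(1)=\frac14\mathbb E\Delta(v^2)\ge\frac12\mathbb E|\nabla v|^2$. This proves the claim.

Applied to $v=M_r$, it gives $\mathbb E|\nabla M_r|\le CN$ for $r\le1$. Integrating in $r$, we get $\mathbb E(M_r-M_0)\le CNr$. Combine this with (4.6) and (4.7) at $r=(\log N)^{-1/2}$. ∎

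We also use the following bound, in which $g'$ is an independent copy of $g$ and $\tau>0$:

$$
\|\Psi(g+w)\|^2\le e^{|w|^2/\tau}\,\mathbb E_{g'}\|\Psi(g+\sqrt\tau g')\|^2. \tag{4.8}
$$

It follows by applying the Cauchy–Schwarz inequality to the Taylor series at $g$.

### 4.5 Proof of Theorem 1

By (3.4) and (3.6), the functions $N^{-1}\log W$ are locally bounded, convex and non-decreasing in $\log\beta$ and the $\log A_p$. This gives the subsequence. It also shows that $f(\beta,A)$ is continuous, and that $f(\beta)\ge0$ exists and is convex and non-decreasing in $\log\beta$.

**(a)** Markov's inequality gives the upper bound. For the lower bound, let $A'$ be $A$ with $A_q$ lowered by $\tau\lambda/q$, where $\tau$ is small.

Replace $g$ by $g+\sqrt\tau g'$ in (3.3) and average over $g'$. This inserts bonds of strength $\tau\lambda$. The Cauchy–Schwarz inequality in their times bounds them by marks of size $q$, so

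$$
\mathbb E_{g'}\|\Psi_{A'}(g+\sqrt\tau g')\|^2\le\|\Psi_A(g)\|^2.
$$

Since $\|\Psi_{A'}\|^2\le e^{N|A|+2\beta\|H\|}$, Lemma 5(i) applies to $\Psi_{A'}$. Together with (4.8), it gives, with high probability,

$$
\log^+Z_N(\beta,A)\ge2M_{r_N}-r_N^2/\tau\ge Nf(\beta,A')-o(N).
$$

By (3.6), $f(\beta,A')>0$, so $\log^+$ may be replaced by $\log$. Let $\tau\to0$.

**(b)** For $\lambda<q/2$, the majorant and (2.1) give $f(\beta,A)\le|A|$. Lemma 2 gives

$$
f(\beta)\ge\frac4q\log\frac{\beta J}{b_q}. \tag{4.9}
$$

Hence $\beta_c=\max\{\beta:f(\beta)=0\}$ exists and lies in the stated interval.

Take $\kappa$ from Lemma 1 with $\lambda_*=4b_q^2$, and let $\beta_c<\beta\le2b_q/J$. If $2|A|^2<f(\beta)$, then (3.6) gives $W^>\ge W/2$ for large $N$. Increasing $\beta$ to $\beta'$ multiplies $W^>$ by at least $(\beta'/\beta)^{2\kappa N}$. So

$$
f(\beta')\ge f(\beta)+2\kappa\log(\beta'/\beta).
$$

Let $\beta\downarrow\beta_c$.

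**(c)** Choose $\beta'\in(\beta,\beta_c]$ and put $\lambda'=\beta'^2J^2$. We have $W^>(\lambda,A)\le(\beta/\beta')^{2\kappa N}W(\lambda',A)$. Since $f(\beta')=0$, this tends to zero when $|A|$ is small. By (3.6), $f(\beta,A)\le2|A|^2$ for all small $A$.

By (3.3), $\log Z_N$ is convex and non-decreasing in $\log A_1$. Hence

$$
0\le A_1Q_N\le\frac1N\log\frac{Z_N(\beta,eA_1,A_2,\dots,A_q)}{Z_N(\beta,A)}.
$$

By (a), the right side converges in probability to a number at most $2e^2|A|^2<15|A|^2$.

**(d)** Now take $\kappa$ from Lemma 1 with $\lambda_*=\lambda$, and consider any further subsequence as in Theorem 2. By (3.5), the $r$-th factorial moments of $k$ and $n$ are

$$
N^r\Big\langle\Big(\frac\lambda q\iint\hat G^q\Big)^r\Big\rangle\qquad\text{and}\qquad N^r\Big\langle\Big(\int V(\hat G(t,t))dt\Big)^r\Big\rangle.
$$

So $k/N$ and $n/N$ converge in law to $\frac\lambda q\iint G^q$ and $\int V(G(t,t))dt$.

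If $2|A|^2<f(\beta)$, then $\mathsf P(k\le\kappa N)\to0$ by (3.6). Thus, almost surely,

$$
\frac\lambda q\iint G^q\ge\kappa. \tag{4.10}
$$

For $|A|<1$, (3.6) also gives $\mathsf E|A|^{-n}\le e^{N(\lambda/q+1)}$. Since $V'(x)\le q(|A|+V(x))$ for $x\ge0$, almost surely

$$
\eta^2\le q|A|+\frac{\lambda+q}{\log(1/|A|)}.
$$

For small $|A|$, Lemma 4 therefore applies, and (4.10) excludes its second alternative. So $G(t,t)\ge\theta^2/4$ for all $t$, almost surely. The further subsequence was arbitrary, and hence

$$
\liminf_N\frac1N\frac{\partial\log W}{\partial A_1}=\liminf_N\Big\langle\int\hat G(t,t)dt\Big\rangle\ge\frac{\theta^2}4.
$$

Let $A^\delta$ be $A$ with $A_1$ replaced by $e^{-\delta}A_1$. Fatou's lemma gives

$$
f(\beta,A)-f(\beta,A^\delta)\ge(1-e^{-\delta})A_1\theta^2/4.
$$

Convexity in $\log A_1$ gives

$$
\delta A_1Q_N\ge\frac1N\log\frac{Z_N(\beta,A)}{Z_N(\beta,A^\delta)}.
$$

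Apply (a) and let $\delta\to0$. This proves (d).

For $\beta J<\sqrt{q/2}$, choose $\beta'J<\sqrt{q/2}$ in (c) and use $f(\beta',A)\le|A|$. For $\beta J>b_q$, use (4.9) in (d). In both cases the required smallness of $|A|$ does not depend on the subsequence, which proves the last assertion. ∎

### 4.6 Proof of Theorem 3

We set $J=1$. Lemma 5 applies to $\Psi=z_N(\beta)$, and part (ii) of it is uniform for $\beta$ in compact sets.

**(a)** For $p\ge2$, Lemma 5(i) gives $\log\|z_N\|_p\le\mu(r_N)+o(N)$. By (4.8) and Jensen's inequality,

$$
2\mu(r_N)\le\log W((1+\tau)\lambda,0)+o(N)\le\log W(\lambda,0)+C\tau N+o(N)
$$

for $0<\tau\le1$. The last step uses convexity in $\log\lambda$ and (3.6). Letting $\tau\to0$ gives $\log\|z_N\|_p=\log\|z_N\|_2+o(N)$. For $p<2$, the same conclusion follows by interpolating $\|z_N\|_2$ between $\|z_N\|_p$ and $\|z_N\|_4$.

**(b)** By isotropy of the couplings, $N^{-1}\mathbb E\log^+|z_N(\beta)|$ depends only on $|\beta|$. It is convex and non-decreasing in $\log|\beta|$, and locally bounded. By (2.1) it tends to zero for $|\beta|<\sqrt{q/2}$. Choose a subsequence along which it converges locally uniformly to $h(|\beta|)$. By Lemma 5(ii),

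$$
\mathbb E\big|N^{-1}\log^+|z_N(\beta)|-h(|\beta|)\big|\to0 \tag{4.11}
$$

locally uniformly in $\beta$.

Where $h>0$, this is the claimed convergence. Where $h=0$, note that $\mathbb E\log|z_N|\ge0$, by isotropy, Jensen's formula and $z_N(0)=1$. So the negative part of $\log|z_N|$ also has mean $o(N)$.

Integrate (4.11) over a disk and apply the sub-mean value inequality on small disks. Since $h$ is continuous, this gives

$$
N^{-1}\log\max_{|\beta|=r}|z_N(\beta)|\to h(r)\quad\text{in probability}. \tag{4.12}
$$

We next show that $h$ is not identically zero. Let $k=2\lfloor N/q\rfloor$ and $\Psi=e^{aN}T_k$, so that $|\Psi|\le e^{aN+\|H\|}$. By (4.5), Lemma 2 and Lemma 5(i),

$$
\mu(N)\le(a+C_1)N,\qquad\mu(\sqrt N)\ge(a-C_2)N-o(N),
$$

with $C_1,C_2>0$ independent of $a$. Take $a=C_1+2C_2+1$. Convexity in $\log r$ gives

$$
\mu(1)\ge2\mu(\sqrt N)-\mu(N)\ge N-o(N).
$$

By Lemma 5(ii), $|T_k|>e^{-aN}$ with high probability. Cauchy's inequality and (4.12) give $h(r)\ge\frac2q\log r-a$. Hence $\beta_0=\max\{r:h(r)=0\}$ is at most $C_q=e^{aq/2}$.

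Take $\kappa_0$ from Lemma 1 with $\lambda_*=4C_q^2$. Split $z_N=z^\le+z^>$ according to whether the degree in $\beta$ is at most $\kappa_0N$. By (3.6),

$$
\mathbb E\sum_{k\le\kappa_0N}|T_k|^2(2C_q)^{2k}\le2.
$$

So with high probability $|z^\le|\le N$ throughout $|\beta|\le2C_q$. Consequently (4.12) holds for $z^>$ when $\beta_0<r\le2C_q$.

The function $z^>$ vanishes at the origin to order greater than $\kappa_0N$. The Schwarz lemma gives

$$
h(r')\ge h(r)+\kappa_0\log(r'/r),\qquad\beta_0<r<r'\le2C_q.
$$

Let $r\downarrow\beta_0$. Convexity extends the resulting bound to all larger $r'$.

**(c)** The subharmonic functions $N^{-1}\log|z_N|$ vanish at the origin. By (4.12) and part (b), every subsequence has a further one along which, almost surely, they are locally bounded above and converge locally in measure to $h(|\beta|)$. Such a family is precompact in $L^1_{\rm loc}$ [23], so the convergence holds in $L^1_{\rm loc}$.

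Applying $\Delta/2\pi$ gives convergence of the normalized counting measures. The limit assigns mass $rh'(r+)$ to the closed disk of radius $r$. By (b), this mass is zero for $r<\beta_0$ and at least $\kappa_0$ for $r=\beta_0$. ∎

## 5 Conclusion

The symmetry breaking found in [2] in zero dimensions also occurs in the quantum SYK model with isotropic complex couplings. It sets in at a first-order transition and is present for typical fixed couplings. For the source (3.1), the low-temperature pure phases of the averaged model are replica-nondiagonal solutions of the saddle point equations.

Several questions remain open. We have not proved that the free energy converges without passing to a subsequence, and we have not computed $\beta_c$. Along a common subsequence, Markov's inequality gives $2h\le f$ and hence $\beta_c\le\beta_0$, but equality is not proved. It would also be interesting to set $A_2=\dots=A_q=0$ before the large $N$ limit, and to treat couplings with a small imaginary part, for which [5, 6] also predict a transition.
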